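\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eff}{\mathrm{eff}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Limit Interchange from Convexity:\\ A Short Proof for Diagonal Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The loss of a diagonal network is constant along unbounded rescalings of its weights, so unregularized Langevin dynamics has no equilibrium. \citet{portilheiro2026} proved that the distribution of the parameters nevertheless tracks, in total variation, a Gibbs distribution with vanishing effective regularization. How much analysis does this require? We give a short proof of their full theorem, including its rate. In suitable volume-preserving coordinates, almost all of the Gibbs mass lies in finitely many convex sets of logarithmic diameter. The elementary Poincar\'e inequality for convex sets makes transition probabilities nearly constant there, and reversibility identifies the constant. For Gaussian initialization with squared loss, the same argument improves the unregularized rate from $(\log t)^{-1/2}$ to $\log\log t/\log t$.
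\end{abstract}

\section{Introduction}
A diagonal network writes each coefficient of a linear predictor as a product of weights. Multiplying one weight by a constant and dividing another by the same constant leaves the product unchanged, so the loss has valleys that extend to infinity. Noisy training without regularization wanders along these valleys forever. Where are the parameters at a large time $t$?

\citet[Theorem 1]{portilheiro2026} answer this for Langevin dynamics. The parameters are distributed almost as if they were at equilibrium under a squared-norm penalty of strength $1/(2t)$, and a similar statement holds when a small penalty is already present. It follows that the long-time and zero-regularization limits commute for the represented function. This is the theorem that connects their equilibrium theory of renormalized entropy to training dynamics. Its proof follows the $\chi^2$ divergence from a moving Gibbs distribution, and needs a Poincar\'e inequality of exactly the right scale to keep pace with that motion.

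We observe that much less precision is enough. The Gibbs mass of the valleys within radius $r$ grows like a power of $\log r$. Dividing $r$ by any fixed power of $\log r$ therefore discards a vanishing fraction of the mass, and this pays for every logarithmic loss in a crude estimate. We can then work at one fixed time, on one bounded set, with Lebesgue measure.

This paper contributes:
\begin{itemize}
\item a proof of the theorem under its original hypotheses and with its original rate, from a volume computation, the Poincar\'e inequality for convex sets, and reversibility;
\item a bound that separates the cost of the initialization from that of the dynamics, and gives a faster rate when the initial loss has bounded mean.
\end{itemize}

\section{Theoretical framework}
\label{sec:theory}

\paragraph{Langevin dynamics}
Fix depths $D_1,\dots,D_n\ge2$, and let $N=\sum_iD_i$ and $k=N-n$. The parameters are $\theta=(u_{di}:i\in[n],d\in[D_i])\in\R^N$, and we set
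\begin{align*}
w_i=\prod_{d=1}^{D_i}u_{di},\qquad L(\theta)=\ell(w),\qquad R(\theta)=\tfrac12\|\theta\|^2,
\end{align*}
where $\ell\in C^2(\R^n)$ is convex and coercive. Such an $\ell$ grows at least linearly. For $\lambda\ge0$ and $T>0$, let $P_{t,\lambda,T}$ be the law at time $t$ of
\begin{align*}
d\theta_t=-\nabla U(\theta_t)\,dt+\sqrt{2T}\,dB_t,\qquad U=L+\lambda R.
\end{align*}
For $\lambda>0$, let $P_{\lambda,T}\propto e^{-U/T}d\theta$ be the Gibbs distribution.

The substitution $(\ell,\lambda,t)\mapsto((\ell-\min\ell)/T,\ \lambda/T,\ Tt)$ reduces everything to $T=1$ and $\min\ell=0$. Except in the statement of Theorem~\ref{thm:main}, we use this normalization and drop the subscript $T$. For $\alpha\ge0$ write
\begin{align*}
m_\alpha(d\theta)=e^{-L(\theta)-\alpha R(\theta)}\,d\theta,\qquad Z_\alpha=m_\alpha(\R^N),
\end{align*}
so that $P_\alpha=m_\alpha/Z_\alpha$ when $\alpha>0$. Volumes $|A|$ and norms $\|p\|_2$ refer to Lebesgue measure, and $\|P-P'\|_\TV=\sup_A(P(A)-P'(A))$. The constants $C$, and those in $\lesssim$ and $\asymp$, may depend on the loss, the temperature and the architecture. They never depend on $t$, $\lambda$ or the initialization.

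\paragraph{Two classical facts}
Let $K_t\phi(\theta)=\E[\phi(\theta_t)\mid\theta_0=\theta]$. The first fact is \emph{reversibility}. For any $C^2$ potential $U$ whose dynamics does not explode, $K_t=e^{-tH}$ on $L^2(e^{-U}d\theta)$, where $H\ge0$ is the self-adjoint operator whose quadratic form is the closure of
\begin{align*}
\mathcal E(g)=\int\|\nabla g\|^2e^{-U}\,d\theta,\qquad g\in C_c^\infty(\R^N).
\end{align*}
(See \citealp{fukushima2011,albeverio2003,baur2013}. The measure $e^{-U}d\theta$, which for us is $m_\lambda$, need not be finite. We check non-explosion in Appendix~\ref{app:interchange}.) Since $xe^{-2tx}\le1/t$ for $x\ge0$, the spectral theorem gives
\begin{align}
\label{eq:energy}
\mathcal E(K_t\phi)\le\frac1t\int\phi^2\,dm_\lambda.
\end{align}
The second fact is the \emph{Poincar\'e inequality for convex sets}. If $F\subset\R^N$ is bounded, open and convex, and $g\in H^1(F)$ has mean $g_F$ on $F$, then\footnote{For completeness we recall the classical argument, for smooth $g$. The left side equals $(2|F|)^{-1}\iint(g(x)-g(y))^2\,dx\,dy$. By Cauchy--Schwarz along segments and symmetry in $x,y$, this is at most $|F|^{-1}(\operatorname{diam}F)^2\int_{1/2}^1\iint\|\nabla g(\tau x+(1-\tau)y)\|^2\,dx\,dy\,d\tau$. The integral over $x$ is at most $2^N\int_F\|\nabla g\|^2$. We do not need the optimal constant \citep{payne1960}.}
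\begin{align}
\label{eq:convex}
\int_F(g-g_F)^2\le2^{N-1}(\operatorname{diam}F)^2\int_F\|\nabla g\|^2.
\end{align}

\paragraph{Symmetry coordinates}
Up to a null set, the signs of the weights $u_{di}$ with $d\ge2$ divide $\R^N$ into $2^k$ \emph{branches}. On each branch we use the coordinates $(w,a)\in\R^n\times\R^k$, where $a_{di}=\log|u_{di}|$ for $d\ge2$. With the shorthand $a_{1i}=-\sum_{d\ge2}a_{di}$, the inverse map is
\begin{align*}
u_{1i}=\pm w_ie^{a_{1i}},\qquad u_{di}=\pm e^{a_{di}}\quad(d\ge2),
\end{align*}
the signs being fixed by the branch. Its Jacobian matrix is triangular with determinant $\pm\prod_{d,i}e^{a_{di}}=\pm1$, so $d\theta=dw\,da$. We measure distance along a valley by
\begin{align*}
h(a)=2\max_{i\in[n],\,d\in[D_i]}a_{di}.
\end{align*}
This function is convex and positively homogeneous, and $h(a)\asymp\|a\|$ because $\sum_da_{di}=0$ for each $i$. The formulas for $u_{di}$ give
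\begin{align}
\label{eq:chart}
\|\theta\|^2+\left\|\frac{\partial\theta}{\partial(w,a)}\right\|^2\lesssim(1+\|w\|^2)\,e^{h(a)},
\qquad
h(a)\le\log\|\theta\|^2+2\sum_i\bigl|\log|w_i|\bigr|.
\end{align}

\section{Diagonal networks}
\label{sec:diag}

Here is the result we reprove.

\begin{theorem}[\citealp{portilheiro2026}]
\label{thm:main}
Fix $T>0$, depths $D_i\ge2$ and a convex coercive $\ell\in C^2(\R^n)$. Let $t\to\infty$ and $\lambda\to0$ in any manner, with $\lambda=0$ allowed, and let
\begin{align*}
\lambda_\eff\sim
\begin{cases}
\lambda(1-e^{-2\lambda t})^{-1}&\lambda>0,\\
(2t)^{-1}&\lambda=0.
\end{cases}
\end{align*}
\begin{itemize}
\item[(i)] For every fixed initial distribution, $\|P_{t,\lambda,T}-P_{\lambda_\eff,T}\|_\TV\to0$.
\item[(ii)] Let $\theta_0$ have a density $p_0$, which may depend on $\lambda$. If $\|p_0\|_2$ and $\E[\|\theta_0\|+\sqrt{L(\theta_0)-\min\ell}\,]$ stay bounded for small $\lambda$, then
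\begin{align*}
\|P_{t,\lambda,T}-P_{\lambda_\eff,T}\|_\TV=O\left(\frac1{\sqrt{\log(T/\lambda_\eff)}}\right).
\end{align*}
\end{itemize}
\end{theorem}

Both parts come from one estimate, in which only the order of magnitude of the effective regularization matters.

\begin{theorem}
\label{thm:estimate}
Let $\epsilon\asymp\lambda+1/t$, suppose $b=\log(1/\epsilon)$ is sufficiently large, and let
\begin{align*}
G=\{\theta:\|\theta\|\le b,\ L(\theta)\le b/2\}.
\end{align*}
If the initial distribution satisfies $P_{0,\lambda}(d\theta)\ge p(\theta)\,d\theta$ for some $p\ge0$, then
\begin{align*}
\|P_{t,\lambda}-P_\epsilon\|_\TV\le1-\int_Gp\,d\theta+C\,\frac{\log b+\|p\|_2}{b}.
\end{align*}
\end{theorem}
\begin{proof}
Both theorems are proved in Appendix~\ref{app:interchange}.
\end{proof}

\paragraph{The truncated valley}
The proof takes place on the set
\begin{align}
\label{eq:valley}
V=\{\theta:\ell(w)+h(a)<s\},\qquad s=b-(2N+6)\log b.
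\end{align}
On each branch, $V$ is convex in the coordinates $(w,a)$ and has diameter $O(b)$. To compare the right side of \eqref{eq:convex} with $\mathcal E$, we pay about $e^{h(a)}$ for changing coordinates and $e^{\ell(w)}$ for inserting the Gibbs weight. The set $V$ is defined so that the product of these costs is at most $e^s$. This is smaller than $t$ by a large power of $b$, so \eqref{eq:energy} forces transition probabilities to be nearly constant on $V$. On the other hand $s/b\to1$, so $V$ still holds almost all the mass of $P_\epsilon$.

\paragraph{A faster rate}
The exponent $1/2$ in Theorem~\ref{thm:main}(ii) enters only through the probability that $L(\theta_0)>b/2$. If $\E L(\theta_0)$ is also bounded, Markov's inequality gives $\Pr(\theta_0\notin G)=O(1/b)$, and Theorem~\ref{thm:estimate} gives the rate $O(\log b/b)$. For $\lambda=0$ this is $O(\log\log t/\log t)$. Gaussian initialization with squared loss is one such case.

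\section{Discussion and related work}

The only earlier proof of Theorem~\ref{thm:main} that we know is that of \citet{portilheiro2026}. They rescale space and time, and establish a uniform Poincar\'e inequality for the rescaled Gibbs distributions. That step combines a parity decomposition, the Brascamp--Lieb inequality on a domain with boundary, Holley--Stroock perturbation and a Lyapunov argument. They then derive a differential inequality for the $\chi^2$ divergence from the moving distribution, bound its source term by expanding the partition function, and integrate it in two stages. In our proof, \eqref{eq:convex} replaces the uniform Poincar\'e inequality, and there is no rescaling or differential inequality. Their route does yield more along the way. Their Poincar\'e constant has no logarithmic loss and is independent of the depths, and their rescaling motivates the exact formula for $\lambda_\eff$.

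We use none of their results, but we borrow several of their ideas. Our coordinates are a variant of their symmetry coordinates, modified to be smooth across $w_i=0$. They found the logarithmic growth of the partition function, and used convexity in logarithmic coordinates in their Brascamp--Lieb step. The function $S$ in our moment bound is theirs, as is the truncation of the initial loss at a multiple of $b$. What we add is the set $V$, which treats the loss and the symmetry directions together, and the fixed-time argument on it.

The energy decay \eqref{eq:energy} is standard. \citet{fornasier2025} study it for Langevin dynamics with a non-normalizable Gibbs measure, where they also show that the law converges vaguely to zero. In statistical physics, one-dimensional diffusions without an equilibrium have been described by a Boltzmann factor cut off at the diffusive scale \citep{aghion2019}. Proving a functional inequality only on a set of nearly full mass is a familiar device, from weak Poincar\'e inequalities \citep{rockner2001} and from conductance bounds that ignore small sets \citep{lovasz1993}.

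Our argument relies on logarithmic volume growth. For linear networks with matrix factors, the partition function instead grows at least like a power of $1/\lambda$ \citep{portilheiro2026}, and shrinking the valley is no longer harmless. We do not address their conjecture for that case.

\appendix

\section{AI use disclosure}
The argument and the text of this paper were produced by an AI system.

\section{Proofs}

\subsection{Limit interchange}
\label{app:interchange}

Take $\epsilon$ and $b$ as in Theorem~\ref{thm:estimate}, and $V$ and $s$ as in \eqref{eq:valley}. Thus $\epsilon e^s=b^{-2N-6}$. Put
\begin{align*}
\delta=\frac{\log b}{b},\qquad\mu=\frac{m_0(\,\cdot\,\cap V)}{m_0(V)}.
\end{align*}
Both $\ell$ and $h$ are non-negative and grow at least linearly. Together with \eqref{eq:chart}, this gives
\begin{align}
\label{eq:size}
\|w\|+\|a\|\lesssim b\ \text{ on }V,\qquad|V|\lesssim b^N,\qquad\epsilon R\lesssim\epsilon b^2e^s\le1/b\ \text{ on }V.
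\end{align}
We need two properties of $V$: it carries the Gibbs distributions, and functions of small energy are nearly constant on it.

\begin{lemma}[Mass of the valley]
\label{lem:mass}
We have $m_0(V)\ge1$, and $\|P_\alpha-\mu\|_\TV\lesssim\delta$ whenever $\epsilon/b\lesssim\alpha\lesssim\epsilon$.
\end{lemma}

\begin{lemma}[Flatness on the valley]
\label{lem:flat}
If $g\in H^1_{\mathrm{loc}}(\R^N)$ has mean $c$ on the cube $Q=(-2,2)^N$, then
\begin{align*}
\int_V(g-c)^2\,d\theta\lesssim b^{N+4}e^s\,\mathcal E(g).
\end{align*}
\end{lemma}

We also need the dynamics to spread at most diffusively. Let $S=\sum_iD_i^{-1}\sum_du_{di}^2\asymp R$. Convexity gives $w\cdot\nabla\ell(w)\ge\ell(w)-\ell(0)\ge-\ell(0)$, so
\begin{align*}
\Delta S-\nabla U\cdot\nabla S=2n-2w\cdot\nabla\ell(w)-2\lambda S\le C.
\end{align*}
Let $\zeta_\rho$ be the first time at which $\|\theta_t\|\ge\rho$. For the dynamics started at $\theta$, It\^o's formula gives $\E\,S(\theta_{t\wedge\zeta_\rho})\le S(\theta)+Ct$. By Markov's inequality and Fatou's lemma, there is no explosion and
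\begin{align}
\label{eq:moment}
\Pr(\zeta_\rho\le t\mid\theta_0=\theta)\lesssim\frac{R(\theta)+t}{\rho^2},\qquad K_tR\lesssim R+t.
\end{align}

We now deduce the theorems, and return to the lemmas in Appendix~\ref{app:valley}.

\begin{proof}[Proof of Theorem~\ref{thm:estimate}]
Fix a Borel set $A\subseteq V$, and let $g=K_t\mathbf 1_A$, so that $0\le g\le1$. By \eqref{eq:energy} and \eqref{eq:size}, $\mathcal E(g)\le|V|/t\lesssim b^N\epsilon$. Lemma~\ref{lem:flat} therefore gives a constant $c\in[0,1]$ with
\begin{align}
\label{eq:flat}
\int_V(g-c)^2\,d\theta\lesssim b^{2N+4}\epsilon e^s=b^{-2}.
\end{align}

We bound $c$ from below by reversibility. Let $\gamma=1/(tb)$ and $\alpha=\lambda+\gamma$, so that $\epsilon/b\lesssim\alpha\lesssim\epsilon$. By \eqref{eq:moment} and \eqref{eq:size}, on $V$ we have $K_te^{-\gamma R}\ge1-\gamma K_tR\ge1-C/b$. Hence
\begin{align*}
\int g\,dm_\alpha=\int(K_t\mathbf 1_A)\,e^{-\gamma R}\,dm_\lambda=\int_AK_te^{-\gamma R}\,dm_\lambda\ge(1-C/b)\,m_\alpha(A).
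\end{align*}
Dividing by $Z_\alpha$ and applying Lemma~\ref{lem:mass} on both sides gives $\int g\,d\mu\ge\mu(A)-C\delta$. The density of $\mu$ is at most $\mathbf 1_V$, so \eqref{eq:flat} implies $\int|g-c|\,d\mu\lesssim1/b$. Thus
\begin{align}
\label{eq:constant}
c\ge\mu(A)-C\delta.
\end{align}

Next we integrate $g$ against the initial distribution. By Cauchy--Schwarz and \eqref{eq:flat}, and then because $c\le1$,
\begin{align*}
P_{t,\lambda}(A)\ge\int_Vgp\,d\theta\ge c\int_Vp\,d\theta-\frac{C\|p\|_2}b\ge c-\left(1-\int_Vp\,d\theta\right)-\frac{C\|p\|_2}b.
\end{align*}
Since $\mu(V)=1$, the supremum of $\mu(A)-P_{t,\lambda}(A)$ over $A\subseteq V$ equals $\|\mu-P_{t,\lambda}\|_\TV$. So \eqref{eq:constant}, and Lemma~\ref{lem:mass} applied to $P_\epsilon$, give
\begin{align*}
\|P_{t,\lambda}-P_\epsilon\|_\TV\le1-\int_Vp\,d\theta+C\delta+\frac{C\|p\|_2}b.
\end{align*}

Finally we replace $V$ by $G$. If $\theta\in G$ and every $|u_{di}|\ge b^{-N-1}$, then $\|a\|\lesssim\log b$, so $\ell(w)+h(a)\le b/2+C\log b<s$ and $\theta\in V$. The remaining points of $G$ lie in $N$ slabs of $[-b,b]^N$, each of width $2b^{-N-1}$. Therefore $|G\setminus V|\lesssim b^{-2}$, and $\int_{G\setminus V}p\,d\theta\lesssim\|p\|_2/b$ by Cauchy--Schwarz.
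\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The normalization of Section~\ref{sec:theory} turns $\lambda_\eff$ into $\epsilon=\lambda_\eff/T$, so $b=\log(T/\lambda_\eff)\to\infty$. Since $x/(1-e^{-x})\asymp1+x$ for $x>0$, we have $\epsilon\asymp\lambda+1/t$.

For (ii), apply Theorem~\ref{thm:estimate} with $p=p_0$. The rate follows from Markov's inequality:
\begin{align*}
\Pr(\theta_0\notin G)\le\frac{\E\|\theta_0\|}b+\frac{\E\sqrt{L(\theta_0)}}{\sqrt{b/2}}=O(b^{-1/2}).
\end{align*}

For (i), we first run the dynamics for one unit of time. Fix $\rho$ and let $\lambda\le1$. By Girsanov's theorem and It\^o's formula, on the event $\{\zeta_\rho>1\}$ the law of $(\theta_\tau)_{\tau\le1}$ has density
\begin{align*}
\exp\left(\frac{U(\theta_0)-U(\theta_1)}2+\int_0^1\left(\frac{\Delta U}2-\frac{\|\nabla U\|^2}4\right)(\theta_\tau)\,d\tau\right)\le C_\rho
\end{align*}
with respect to the law of $(\theta_0+\sqrt2B_\tau)_{\tau\le1}$. Here $C_\rho$ is independent of $\lambda$, because the path stays in the ball of radius $\rho$ and $L$ is $C^2$. As $\theta_0+\sqrt2B_1$ has density at most one, the measure $\Pr(\theta_1\in\cdot\,,\ \zeta_\rho>1)$ has a density $p\le C_\rho$. In particular $\|p\|_2^2\le C_\rho$. This density is supported in the ball, which lies in $G$ once $b$ is large. Apply Theorem~\ref{thm:estimate} to the remaining time $t-1$, noting that $\epsilon\asymp\lambda+1/(t-1)$. With \eqref{eq:moment}, this gives
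\begin{align*}
\limsup_{t\to\infty,\ \lambda\to0}\|P_{t,\lambda}-P_\epsilon\|_\TV\le\sup_{\lambda\le1}\Pr(\zeta_\rho\le1)\le\E\min\left\{1,\frac{C(R(\theta_0)+1)}{\rho^2}\right\}.
\end{align*}
The right side tends to zero as $\rho\to\infty$, by bounded convergence.
\end{proof}

\subsection{The truncated valley}
\label{app:valley}

\begin{proof}[Proof of Lemma~\ref{lem:mass}]
By homogeneity, the volume of $\{a:h(a)<y\}$ summed over the branches is $\kappa y_+^k$, for a constant $0<\kappa<\infty$. Let $z=\kappa\int e^{-\ell(w)}dw$. Bernoulli's inequality gives
\begin{align*}
m_0(V)=\kappa\int(s-\ell(w))_+^k\,e^{-\ell(w)}\,dw\ge\kappa s^k\int\left(1-\frac{k\ell(w)}s\right)e^{-\ell(w)}\,dw\ge(1-C\delta)\,zb^k,
\end{align*}
which exceeds one for large $b$.

For the matching upper bound, write $Z_\alpha=\int_0^\infty m_0(\alpha R<y)\,e^{-y}\,dy$. On $\{\alpha R<y\}$, \eqref{eq:chart} gives $h(a)<\log(1/\alpha)+q$, where $q=|\log2y|+2\sum_i|\log|w_i||$. Every power of $q$ is integrable against $e^{-\ell(w)-y}\,dw\,dy$, and $\log(1/\alpha)=b+O(\log b)$. So the binomial theorem gives
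\begin{align*}
Z_\alpha\le\kappa\int_0^\infty\!\!\int\bigl(\log(1/\alpha)+q\bigr)^k\,e^{-\ell(w)-y}\,dw\,dy\le(1+C\delta)\,zb^k.
\end{align*}
By \eqref{eq:size}, $\alpha R\lesssim1/b$ on $V$. Therefore, as measures,
\begin{align*}
P_\alpha\ge e^{-C/b}\,\frac{m_0(V)}{Z_\alpha}\,\mu\ge(1-C\delta)\,\mu,
\end{align*}
and the total variation bound follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
Let $V_\sigma$ be the part of $V$ in a branch $\sigma$, and let $c_\sigma$ be the mean of $g$ on it. In the coordinates $(w,a)$, the set $V_\sigma$ is open and convex, with diameter $O(b)$. On it $e^{h(a)}\le e^se^{-L}\lesssim e^se^{-U}$, because $\lambda R\lesssim1$ by \eqref{eq:size}. Since $d\theta=dw\,da$, inequality \eqref{eq:convex} and the chain rule with \eqref{eq:chart} give
\begin{align*}
\int_{V_\sigma}(g-c_\sigma)^2\,d\theta\lesssim b^2\int_{V_\sigma}\|\nabla_{(w,a)}g\|^2\,d\theta\lesssim b^4\int_{V_\sigma}e^{h(a)}\|\nabla g\|^2\,d\theta\lesssim b^4e^s\,\mathcal E(g).
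\end{align*}
The cube $Q$ connects the branches. On $Q$ we have $e^{-U}\gtrsim1$, so \eqref{eq:convex} in the original coordinates gives $\int_Q(g-c)^2\,d\theta\lesssim\mathcal E(g)$. For large $b$, the set $V_\sigma\cap Q$ contains a unit cube on which every $|u_{di}|$ lies in $(1,2)$. Integrating $(c_\sigma-c)^2\le2(g-c_\sigma)^2+2(g-c)^2$ over that cube shows that $(c_\sigma-c)^2\lesssim b^4e^s\,\mathcal E(g)$. Hence
\begin{align*}
\int_{V_\sigma}(g-c)^2\,d\theta\le2\int_{V_\sigma}(g-c_\sigma)^2\,d\theta+2|V|(c_\sigma-c)^2\lesssim b^{N+4}e^s\,\mathcal E(g),
\end{align*}
and we sum over the $2^k$ branches.
\end{proof}

\paragraph{The distribution over functions}
Under $\mu$, the vector $w$ has density proportional to $(1-\ell(w)/s)_+^k\,e^{-\ell(w)}$. By Bernoulli's inequality, this law is within $O(1/b)$ in total variation of the one with density proportional to $e^{-\ell(w)}$. Lemma~\ref{lem:mass} identifies the latter as the zero-regularization limit of the equilibrium law of $w$. Theorem~\ref{thm:main} then identifies it as the long-time limit of the unregularized law of $w$, so the two limits commute.

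\end{document}
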